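# Order-Optimal Non-Adaptive Threshold Group Testing for Large Thresholds and Many Defective Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error non-adaptive threshold group testing without gap. Between $u$ and $d$ of $n$ items are defective, and a test is positive exactly when it holds at least $u$ of them. For all $2\le u\le d\le n$, we prove that
$$O\Big(d\sqrt u\,\log\frac{en}{d}+n^{2/3}(du)^{1/3}\log\frac{enu}{d}+n\log^2 n\Big)$$
tests suffice, with polynomial-time decoding. This is subquadratic in $d$ for every threshold when $n\le d^{2-\epsilon}$. It is optimal up to a constant factor when $\log^8 n\le u\le d/2$ and $n\le du^{1/4}$, where the answer is $\Theta(d\sqrt u\log(en/d))$. With no upper bound on the number of defective items, the answer is $\Theta(n\sqrt u)$ for $\log^4 n\le u\le n/2$. If the number of defective items is known, $O(n\log^2 n)$ tests suffice for every threshold. For $n=O(d)$ and $u=d/2$, this reduces the previous bound $O(d^{3/2})$ to $O(d\log^2 d)$. The designs are obtained by the probabilistic method.

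## I. Introduction

Threshold group testing was introduced by Damaschke [1]. In its gap-free form, a pool is positive if it contains at least $u$ defective items and negative otherwise. A non-adaptive design fixes all pools beforehand. We ask for one design that identifies every defective set $S\subseteq[n]$ with $u\le|S|\le d$. Let $t(n,d,u)$ be the least number of tests in such a design, and let $t^{=}(n,d,u)$ be the least number under the promise $|S|=d$.

For fixed $u$, Cheraghchi [2] and D'yachkov et al. [3] showed that about $d^2\log n$ tests suffice. They also showed that this is necessary up to a factor $\log d$ when $n$ is large in terms of $d$. Chen and Fu [4] gave a decoding algorithm. Bui, Kuribayashi, Cheraghchi and Echizen [5] made its dependence on $n$ polylogarithmic, and Bui, Chee and Vu [6] improved this for known $|S|$. The bounds in [4]–[6] are at least exponential in $d$ when $u=d/2$.

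De Marco et al. [7] found that a large threshold can help: $O(d^{3/2}\log(n/d))$ tests suffice for $u=d/2$. As pointed out in [5], their result requires $|S|$ to be known exactly and has no accompanying decoder. Recent work [8]–[10] studies fixed or selectable thresholds under a small error probability. To our knowledge, the order of $t(n,d,u)$ has not been determined in any range where $u\le d/2$ grows polynomially with $d$.

This includes the case $d=n$. There classical group testing is trivial, since each item can be tested alone. For $u\ge2$, a test on one item is always negative, and the obvious substitute uses all $\binom nu$ pools of size $u$ [1].

***Contributions:*** We determine $t(n,d,u)$ when the threshold is large and defective items are numerous, and we give a polynomial-time decoder.

1. For $\log^8 n\le u\le d/2$ and $n\le du^{1/4}$, we prove $t(n,d,u)=\Theta(d\sqrt u\log(en/d))$. In particular, let $u=\lfloor d/2\rfloor$ and $d\ge 2n^{4/5}$. Then the bound of [7] is attainable without knowing $|S|$, and it is optimal for that task.
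2. For $2\le u\le n/2$, the value $t(n,n,u)$ is $\Omega(n\sqrt u)$ and $O(n\sqrt u+n\log^2n)$.
3. For all $2\le u\le d\le n$, we prove $t^=(n,d,u)=O(n\log^2n)$. Hence, for $d=n/2$ and $u\le d/2$, not knowing $|S|$ costs a factor $\sqrt u$, up to logarithmic factors.
4. For every $n$ and $2u\le|S|\le d$, we recover $S$ with at most $3d/\sqrt u$ misclassified items from $O(d\sqrt u\log(en/d))$ tests. This is optimal when $u\le d/4$ and $u$ exceeds an absolute constant.

Table I compares these bounds with earlier ones. Our results on exact identification give no improvement when $n\ge d^2$, and we do not settle that range.

**Table I.** Zero-error exact identification.

| Scheme | Defective items | Number of tests $t$ | Decoding time |
|---|---|---|---|
| Cheraghchi [2], fixed $u$ | $\le d$ | $O(d^2\log d\log\frac nd)$ | not given |
| D'yachkov et al. [3], fixed $u$ | $\le d$ | $O(d^2\log n)$ | not given |
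| Bui et al. [5] | $\le d$ | $O\big((\frac du)^u(\frac d{d-u})^{d-u}d^3\log n\log\frac nd\big)$ | $t\cdot\mathrm{poly}(d,\log n)$ |
| **This work**, $u\ge\log^8n$, $n\le du^{1/4}$ | $\le d$ | $O(d\sqrt u\log\frac{en}d)$ | $\mathrm{poly}(n)$ |
| **This work** | $\le n$ | $O(n\sqrt u+n\log^2n)$ | $\mathrm{poly}(n)$ |
| De Marco et al. [7] | $d$ | $O(\frac{d^2}{\sqrt u}\log\frac nd)$ | not given |
| **This work** | $d$ | $O(n\log^2n)$ | $\mathrm{poly}(n)$ |

Our main idea is to test nested sequences of pools, with a step size matched to the number of errors still to be corrected. If $K$ items are misclassified, the count in a random pool of density $\rho$ is wrong by about $\sqrt{K\rho}$. It is therefore enough to approach the threshold to within that distance. Large errors require many sequences with few steps each, while small errors require few sequences with many steps each.

Several ingredients come from earlier work. Testing each pool together with its complement is taken from [5]. Reaching an exact count by moving one item at a time is the idea behind Coppersmith's splitting systems [11]. Tolerance of square-root noise in subset counts goes back to Dinur and Nissim [12]. From sparse recovery we borrow successive halving of the error [13], expansion [14], and small-ball estimates [15].

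## II. Preliminaries

Logarithms are natural unless a base is shown. Implied constants are absolute, and $d$ is assumed to exceed an absolute constant. We use the following notation.

1. $S$, $s=|S|$, $\mathbf x\in\{0,1\}^n$: the defective set, its size, and its indicator vector.
2. $\xi(P)=\sum_{j\in P}\xi_j$ for $\xi\in\mathbb R^n$ and $P\subseteq[n]$. We call $\mathbf x(P)$ the *count* of $P$.
3. $v=\min\{u,s-u+1\}$ and $\rho=v/s$. Since $s\ge u\ge2$, we have $\rho\le2/3$.
4. A *scale* is a power of two $K\in\{1,2,4,\dots\}$ with $K\le s$.

### A. Consistent vectors

In our designs, every pool $P$ gives two tests, on $P$ and on $[n]\setminus P$. A vector $\mathbf z\in[0,1]^n$ is *consistent* if $\mathbf z(T)\ge u$ for every positive test $T$ and $\mathbf z(T)\le u-1$ for every negative test $T$. The vector $\mathbf x$ is consistent.

Write $\Delta=\mathbf z-\mathbf x$. Then $\Delta_j\le0$ on $S$ and $\Delta_j\ge0$ outside $S$. Define $\mu=\mu(\Delta)$ to be $0$ if $v=u$, and $\Delta([n])$ if $v<u$.

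**Lemma 1.** *If $\mathbf z$ is consistent, then every pool $P$ satisfies*
$$
\begin{aligned}
\mathbf x(P)\ge v&\ \Longrightarrow\ \Delta(P)-\mu\ge v-\mathbf x(P),\\
\mathbf x(P)\le v-1&\ \Longrightarrow\ \Delta(P)-\mu\le v-1-\mathbf x(P).
\end{aligned}\tag{1}
$$

*Proof.* If $v=u$, these are the constraints of the test on $P$. Otherwise $v=s-u+1$, and the test on $[n]\setminus P$ is negative exactly when $\mathbf x(P)\ge v$. Substitute $\mathbf z([n]\setminus P)=s-\mathbf x(P)+\mu-\Delta(P)$ into its constraint. ∎

**Definition 1.** Let $E_K$ be the set of $\Delta\in[-1,1]^n$ such that $\|\Delta\|_1\le4K$ and at least $K$ coordinates are *heavy*, meaning $|\Delta_j|\ge1/2$. A family of pools *resolves $S$ at scale $K$* if no consistent $\mathbf z$ has $\mathbf z-\mathbf x\in E_K$.

Adding pools preserves this property. Every $\Delta\in E_K$ satisfies $K/4\le\|\Delta\|_2^2\le4K$.

### B. Random markings

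A *marking* gives the items independent uniform marks $U_j\in[0,1]$. It defines nested sets $P(\tau)=\{j:U_j\le\tau\}$. For $\xi\in\mathbb R^n$ and $0\le\tau\le3/4$, put
$$M_\xi(\tau)=\frac{\xi(P(\tau))-\tau\,\xi([n])}{1-\tau}=\sum_j\xi_j\Big(1-\frac{\mathbf 1\{U_j>\tau\}}{1-\tau}\Big).$$
This is a martingale in $\tau$ with variance $\|\xi\|_2^2\,\tau/(1-\tau)$. Its summands are independent, centered, and bounded by $3|\xi_j|$. The quantity in (1) is
$$F_\Delta(\tau):=\Delta(P(\tau))-\mu=(1-\tau)M_\Delta(\tau)+\big(\tau\Delta([n])-\mu\big).\tag{2}$$
For either definition of $\mu$, the last term does not change sign as $\tau$ varies.

**Lemma 2.** *For every $c>0$ there is $c'>0$ with the following property. If $X$ is a sum of independent centered variables bounded by $3$ and $\operatorname{Var}X\ge c$, then $\Pr[X\ge c'\sqrt{\operatorname{Var}X}]\ge c'$.*

*Proof.* Let $\nu=\operatorname{Var}X$. Then $\mathbb EX^4\le3\nu^2+9\nu\le(3+9/c)\nu^2$. Hölder's inequality gives
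$$\mathbb EX^+=\tfrac12\mathbb E|X|\ge\frac{\nu^{3/2}}{2(\mathbb EX^4)^{1/2}}.$$
Apply the Paley–Zygmund inequality to $X^+$. ∎

## III. Proposed scheme

We first give the decoder, which reduces identification to resolving every scale. We then construct pools for the small scales and for the large scales.

### A. The decoding procedure

**Algorithm 1.** *Input:* the tests and their outcomes.

1. Set $\hat S=\emptyset$.
2. Repeat $\lfloor\log_2d\rfloor+1$ times:
   - Find a consistent $\mathbf z$ minimizing $\sum_{j\in\hat S}(1-z_j)+\sum_{j\notin\hat S}z_j$.
   - Set $\hat S=\{j:z_j>1/2\}$.
3. Return $\hat S$.

Each round solves one linear program, so the running time is polynomial in $n$ and the number of tests.

**Lemma 3.** *Let $K_0$ be a scale. If the pools resolve $S$ at every scale $K\ge K_0$, then Algorithm 1 misclassifies fewer than $K_0$ items. In particular, it returns $S$ if $K_0=1$.*

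*Proof.* Suppose a round starts with at most $2K$ misclassified items, where $K\ge K_0$ is a scale. The objective is the $\ell_1$ distance to the indicator vector of $\hat S$, and $\mathbf x$ is feasible. Hence $\|\mathbf z-\mathbf x\|_1\le4K$.

By Definition 1, fewer than $K$ coordinates of $\mathbf z-\mathbf x$ are heavy. Only heavy coordinates can be rounded incorrectly, so the round ends with fewer than $K$ errors.

The initial error $s$ is less than twice the largest scale. Apply the argument to the scales in decreasing order, and to $K_0$ in any remaining rounds. ∎

### B. Encoding when few errors remain

Fix a marking. For $0\le i\le\lceil4\log_2n\rceil$, split $[0,1]$ into $2^i$ equal intervals. The items marked in one interval form a *cell* of depth $i$. The *tree* of the marking consists of all initial and final segments of all cells, in the order of the marks, including the empty segment. It has $O(n\log n)$ pools.

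Suppose every deepest cell has at most one item. Then the tree has the following *chain property*: for each cell $Q$ and each $j\in Q$, there is a chain of pools from $\{j\}$ to $Q$ that adds one item at a time. Indeed, a left half grows into its parent through initial segments, and a right half does so through final segments.

Put $A=2^{14}$ and $c_0=1/(64A^2)$.

**Lemma 4.** *There are $O(n\log^2n)$ pools that resolve every $S$ with $s\ge u$ at every scale $K\le c_0s/v$.*

*Proof.* Take $R=\lceil C\log n\rceil$ independent trees, with $C$ large. They all have the chain property except with probability at most $R/n^2$.

For scale $K$, consider the depth with $m=AK$ cells, so that there are $Rm$ such cells in all. Note that $m\le s/(64Av)$. Call a cell *poor* if its count is less than $v$. We claim that, with high probability, the following hold for all $S$ and $K$ in the statement.

(i) Fewer than $RK/4$ cells are poor.

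(ii) For every set $W$ of $5K$ items, there are at most $RK/32$ pairs (tree, $j\in W$) in which $j$ shares its cell with another item of $W$.

For (i), fix $r=\lceil RK/4\rceil$ cells. Their total count is a sum of independent indicators with mean $rs/m\ge2rv$. By the Chernoff bound, they are all poor with probability at most $e^{-rs/(8m)}\le e^{-Rs/(32A)}$. There are at most $2^{Rm}\le e^{Rs/(64A)}$ choices of cells, at most $n^s$ sets of size $s$, and at most $n$ scales. A union bound proves (i).

For (ii), place the items of $W$ one at a time in each tree. The number of placements into an occupied cell is dominated by $\mathrm{Bin}(5KR,5/A)$. It exceeds $RK/64$ with probability at most $2^{-RK/64}$. The number of pairs in (ii) is at most twice this number. A union bound over $K$ and the at most $n^{5K}$ sets $W$ proves (ii).

Fix trees with these properties, and suppose that $\mathbf z$ is consistent and $\Delta\in E_K$. Call $\sum_{j\in Q}|\Delta_j|$ the *mass* of $Q$.

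In each tree, at most $32K$ cells have mass above $1/8$. By (i), some cell of mass at most $1/8$ is not poor. It has initial segments with counts $v-1$ and $v$. Applying (1) to both gives $|\mu|\le1/8$.

Let $H$ be a set of $K$ heavy items. For $j\notin H$, let $r_j$ be the number of trees in which $j$ shares a cell with an item of $H$. Let $H'$ consist of the $4K$ items outside $H$ with the largest $r_j$. By (ii) for $H\cup H'$,
$$\sum_{j\notin H}|\Delta_j|r_j\le\sum_{j\in H'}r_j\le RK/32.$$
Also by (ii), at least $31RK/32$ cells contain exactly one item of $H$. The displayed bound shows that the other items have mass above $1/8$ in at most $RK/4$ of these cells. By (i), there is therefore a cell $Q$ that is not poor and contains a heavy item $j$ such that $Q\setminus\{j\}$ has mass at most $1/8$.

If $j\in S$, the chain from $\{j\}$ to $Q$ contains a pool $P$ with count $v$, and $\Delta(P)-\mu\le-1/4$. If $j\notin S$, it contains a pool $P$ with count $v-1$, and $\Delta(P)-\mu\ge1/4$. Both cases contradict (1). ∎

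### C. Encoding when many errors remain

For powers of two $D$ and $V$, the *class* $(D,V)$ consists of the defective sets with $D\le s<2D$ and $V\le v<2V$. It has at most $(en/D)^{2D}$ members, and its scales are the powers of two $K\le D$. Fix a nonempty class and a scale, and put
$$\sigma=\sqrt{KV/D}\le\sqrt V,\qquad b=\min\{3/4,\ 4V/D\}.$$
We have $\sigma^2/2<K\rho<2\sigma^2$. Lemma 4 covers $\sigma^2<c_0/2$, so throughout this subsection we assume $\sigma^2\ge c_0/2$.

The next lemma reduces $E_K$ to finitely many representatives.

**Lemma 5.** *For every $\theta>0$ there is $C_\theta$ such that $E_K$ has a partition into at most $(en/K)^{C_\theta K}$ parts with the following property. Take $N\ge C_\theta K\log(en/K)$ independent markings. With probability at least $0.9$, for all $\Delta,\Delta'$ in a common part, all but at most $\theta N$ markings satisfy*
$$\sup_{\tau\le b}|F_\Delta(\tau)-F_{\Delta'}(\tau)|\le\theta\sigma$$
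*for both definitions of $\mu$.*

*Proof.* Let $\delta\le c_0/2$ be the reciprocal of an integer, to be chosen in terms of $\theta$. Put two vectors in the same part if they agree after each coordinate is rounded toward zero to a multiple of $\delta/2$, and if they have the same value of $\lfloor\Delta([n])/\delta\rfloor$.

There are at most $2^r\binom{n+r}{r}$ integer vectors of $\ell_1$ norm at most $r=8K/\delta$. This gives the stated number of parts.

The difference $\xi$ of two vectors in a part satisfies $\|\xi\|_\infty\le\delta$, $\|\xi\|_1\le8K$ and $|\xi([n])|\le\delta$. By the first two bounds, $\xi$ is a convex combination of vectors $\delta\zeta$, where $\zeta\in\{0,\pm1\}^n$ has at most $r$ nonzero entries.

For such a $\zeta$ we have $\operatorname{Var}M_\zeta(b)\le128\sigma^2/\delta$. Put $\lambda=\sqrt\delta/\sigma\le1$. The summands of $M_\zeta(b)$ are bounded by $3$, so
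$$\mathbb Ee^{2\lambda|M_\zeta(b)|}\le2\exp\big(O(\lambda^2\operatorname{Var}M_\zeta(b))\big)=O(1).$$
Doob's $L^2$ inequality for the submartingale $e^{\lambda|M_\zeta|}$ now gives $\mathbb E\exp(\lambda\sup_{\tau\le b}|M_\zeta(\tau)|)=O(1)$. Hence the sum of these suprema over the $N$ markings is at most $CN/\lambda$, except with probability $e^{-N}$. Here $C$ does not depend on $\delta$.

For large $C_\theta$, this holds for all $\zeta$ with probability at least $0.9$. By convexity, every difference $\xi$ then satisfies
$$\sum_{\text{markings}}\ \sup_{\tau\le b}|M_\xi(\tau)|\le C\sqrt\delta\,\sigma N.$$
All but at most $\theta N$ terms are at most $C\sqrt\delta\,\sigma/\theta$. By (2), $|F_\Delta-F_{\Delta'}|\le|M_\xi|+\delta$. Choosing $\delta$ small completes the proof. ∎

We use two kinds of nested pools, each with an integer step $w\ge1$.

- A *fine ladder* on an interval $I$ lists the distinct sets $P(\tau)$, $\tau\in I$, in increasing order and keeps every $w$-th one. Its expected size is at most $1+n|I|/w$.
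- A *coarse ladder* consists of the sets $P(\tau)$ for which $\tau\le b$ is a multiple of $\gamma w/D$, where $\gamma$ is a small constant.

A step of a fine ladder adds at most $w$ defective items, whatever $S$ is. A coarse ladder has no such guarantee, but its size does not depend on $n$.

**Lemma 6.** *There is a constant $V_0$ such that, if $V\ge V_0$, all sets in the class can be resolved at scale $K$ with*

*(a) $O\big(n\sigma\log\frac{en}K\big)$ pools, and also with*

*(b) $O\big(D\sigma\log\frac{en}K+\frac{DV}{\sigma^2}\log\frac{en}D\big)$ pools.*

*The sets of any one size $s$ in the class can be resolved at scale $K$ with*

*(c) $O\big(n\log\frac{en}K\big)$ pools.*

*Proof.* For each size $s$ in the class, let
$$J=[\alpha,\beta]=[(1-\eta)\rho,\ (1+\eta)\rho],\qquad\eta=\min\{\epsilon,\ C_1/\sigma\}.$$
The constant $\epsilon\le1/8$ is fixed in Step 1, and $C_1$, $V_0$, $\gamma$ are fixed in Step 2. We have $J\subseteq[0,b]$.

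*Step 1: the error is often visible throughout $J$.* We claim that there are constants $a,p>0$ such that, for each $\Delta\in E_K$, with probability at least $p$,
$$F_\Delta\ge a\sigma\text{ on all of }J\quad\text{or}\quad F_\Delta\le-a\sigma\text{ on all of }J.\tag{3}$$

Replacing $\Delta$ by $-\Delta$ if necessary, assume that the last term of (2) is nonnegative. Since $\operatorname{Var}M_\Delta(\alpha)\ge7\sigma^2/64$, Lemma 2 gives constants $a,p\in(0,1)$, independent of $\epsilon$, with
$$\Pr[M_\Delta(\alpha)\ge8a\sigma]\ge2p.$$
Moreover, $\operatorname{Var}(M_\Delta(\beta)-M_\Delta(\alpha))\le256\eta\sigma^2$. For small $\epsilon$, Doob's maximal inequality shows that $M_\Delta$ stays within $4a\sigma$ of $M_\Delta(\alpha)$ on $J$, except with probability $p$. As $1-\tau\ge1/4$, the claim follows from (2).

*Step 2: a ladder usually passes close to the threshold.* Set $w=1+\lfloor a\sigma/4\rfloor=\Theta(\sigma)$. Say that a ladder *brackets* $S$ if it contains pools $P(\tau_1)$ and $P(\tau_2)$, with $\tau_1,\tau_2\in J$, whose counts lie in $[v-w,v-1]$ and $[v,v+w-1]$ respectively. By (1), every consistent vector then satisfies
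$$F_\Delta(\tau_1)\le a\sigma/4,\qquad F_\Delta(\tau_2)\ge-a\sigma/4.\tag{4}$$

We have $\eta v\ge\min\{\epsilon V,C_1\sigma\}\ge2w$ when $C_1$ and $V_0$ are large. The counts of $P(\alpha)$ and $P(\beta)$ are binomial with means $(1-\eta)v$ and $(1+\eta)v$. By the Chernoff bound,
$$\mathbf x(P(\alpha))<v-w\quad\text{and}\quad\mathbf x(P(\beta))\ge v+w\tag{5}$$
except with probability $2e^{-\eta^2v/20}$. Since $V/\sigma^2=D/K\ge1$ and $\sigma^2\ge c_0/2$, we have both
$$\eta^2v\ge\min\{\epsilon^2V_0,\ C_1^2\}\quad\text{and}\quad\eta^2v=\Omega(D/K).$$

Under (5), each of the two required ranges of counts is occupied by at least $w$ consecutive sets $P(\tau)$ with $\tau\in J$. Thus a fine ladder on any interval containing $J$ brackets $S$.

For a coarse ladder, let $U_{(1)}<\dots<U_{(s)}$ be the marks of $S$. Under (5), the ladder brackets $S$ unless $U_{(v)}-U_{(v-w)}$ or $U_{(v+w)}-U_{(v)}$ is less than $\gamma w/D$. Each difference is distributed as $U_{(w)}$. Each is therefore this small with probability at most
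$$\Pr[\mathrm{Bin}(s,\gamma w/D)\ge w]\le(2e\gamma)^w.$$

Choose $C_1,V_0$ large and $\gamma$ small. A ladder then fails to bracket $S$ with probability at most $q$, where $q\le2^{-8/p}$ and
$$\log\frac1q=\begin{cases}\Omega(D/K)&\text{for fine ladders,}\\ \Omega(\min\{D/K,\sigma\})&\text{for coarse ladders.}\end{cases}$$

*Step 3: union bounds.* Take $N$ independent ladders, where $C$ is large and
$$N=\begin{cases}\big\lceil CK\log\frac{en}K\big\rceil&\text{for fine ladders,}\\[2pt] \big\lceil CK\log\frac{en}K+C\frac D\sigma\log\frac{en}D\big\rceil&\text{for coarse ladders.}\end{cases}$$
For a fixed $S$, more than $pN/4$ ladders fail to bracket $S$ with probability at most $2^Nq^{pN/4}\le q^{pN/8}$. The class has at most $(en/D)^{2D}$ members. So, with probability at least $0.9$, this happens for none of them.

Apply Lemma 5 with $\theta=\min\{a/2,p/8\}$, and choose one representative from each part. For a fixed representative and size $s$, fewer than $pN/2$ markings satisfy (3) with probability at most $e^{-pN/8}$. The event (3) depends on $S$ only through $s$, and there are at most $n\le(en/K)^K$ sizes. So, with probability at least $0.9$, this happens for no representative and no size.

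Suppose both conclusions hold, together with that of Lemma 5. For every $\Delta\in E_K$ and every size, at least $3pN/8$ markings then have $F_\Delta$ of constant sign and absolute value at least $a\sigma/2$ on $J$. For every $S$ of that size, one of these ladders brackets $S$. This is incompatible with (4), so $S$ is resolved.

*Step 4: the number of pools.* For (a), use fine ladders on $[0,b]$, each of expected size $O(nV/(D\sigma))$. For (b), use coarse ladders, each of size $O(V/\sigma)$. For (c), use fine ladders on $J$, each of expected size $O(1+nV/(D\sigma^2))=O(n/K)$.

With probability at least $0.9$, the total size is at most ten times its expectation. All four events thus hold together with positive probability. Multiplying by $N$ and using $KV=D\sigma^2$ gives the three bounds. ∎

It remains to treat bounded $V$. This case occurs for every threshold, because $s$ may be close to $u$.

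**Lemma 7.** *If $V<V_0$, all sets in the class can be resolved at scale $K$ with $O(K\log(en/K))$ pools.*

*Proof.* Here $\sigma=\Theta(1)$ and $D=O(K)$. From each marking take the single pool $P=P(\tau_0)$, where $\tau_0=V/(4D)\le1/4$. Since $s\tau_0=\Theta(1)$ and $v=O(1)$, each of the counts $v-1$ and $v$ has probability $\Omega(1)$.

Fix $S$ and a vector $\Delta\in E_K$ that is nonpositive on $S$ and nonnegative elsewhere. We claim that there are constants $a',p'>0$ such that, with probability at least $p'$,
$$\big(\mathbf x(P)=v,\ F_\Delta(\tau_0)\le-a'\big)\quad\text{or}\quad\big(\mathbf x(P)=v-1,\ F_\Delta(\tau_0)\ge a'\big).\tag{6}$$

Let $G$ be a uniform $(v-1)$-subset of $S$, and let $j$ be uniform in $S\setminus G$. Independently, let $X'$ and $X''$ be independent copies of $\Delta(P\setminus S)$. The conditional laws of $F_\Delta(\tau_0)$ given the counts $v$ and $v-1$ are those of
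$$X_1=\Delta(G)+\Delta_j+X'-\mu\quad\text{and}\quad X_0=\Delta(G)+X''-\mu.$$
Their difference is $X_0-X_1=|\Delta_j|+X''-X'$.

If at least $K/2$ heavy items lie in $S$, then $j$ is heavy with probability at least $K/(2s)=\Omega(1)$. Independently, $X''\ge X'$ with probability at least $1/2$. Otherwise at least $K/2$ heavy items lie outside $S$, so $X''-X'$ has variance $\Omega(1)$ and Lemma 2 applies.

In both cases, $X_0-X_1\ge2a'$ with probability $\Omega(1)$ for some constant $a'>0$. This forces $X_0\ge a'$ or $X_1\le-a'$, and proves the claim.

Apply Lemma 5 with $\theta<p'/2$ and $\theta\sqrt{V_0}<a'$. For each $S$, choose from each part a representative with the signs prescribed by $S$, if there is one. There are $\exp(O(K\log(en/K)))$ pairs of a set and a representative.

Take $N=\lceil CK\log(en/K)\rceil$ markings. With probability at least $0.9$, every pair satisfies (6) for at least $p'N/2$ pools. When the conclusion of Lemma 5 also holds, every $\Delta\in E_K$ with the prescribed signs violates (1) on some pool. ∎

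## IV. Complexity of proposed scheme

### A. Exact identification

**Theorem 1.** *Let $2\le u\le d\le n$. There is a design with*
$$O\Big(d\sqrt u\log\frac{en}d+n^{2/3}(du)^{1/3}\log\frac{enu}d+n\log^2n\Big)\tag{7}$$
*tests from which Algorithm 1 identifies every $S$ with $u\le|S|\le d$ in time $\mathrm{poly}(n)$.*

*Proof.* Start with the pools of Lemma 4. For each class, we add pools for every scale with $\sigma^2\ge c_0/2$.

If $V<V_0$, there are $O(1)$ such scales, and Lemma 7 resolves them with $O(D\log(en/D))$ pools.

If $V\ge V_0$, put $\sigma_0=(DV/n)^{1/3}$. Use Lemma 6(a) when $\sigma\le\sigma_0$ and Lemma 6(b) otherwise. The values of $\sigma$ form a geometric sequence ending at $\sqrt V$, and
$$\log\frac{en}K=\log\frac{en}D+\log\frac V{\sigma^2}.$$
The bounds (a) therefore sum to $O(n\sigma_0\log(enV/D))$. The first terms of (b) sum to $O(D\sqrt V\log(en/D))$. The second terms sum to $O(DV\sigma_0^{-2}\log(en/D))$, and $DV\sigma_0^{-2}=n\sigma_0$.

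Every class thus costs
$$O\Big(D\sqrt V\log\frac{en}D+n^{2/3}(DV)^{1/3}\log\frac{enV}D\Big).\tag{8}$$

Sets with $v=u$ have a single value of $V\le u$, and $D$ ranges over powers of two up to $d$. Sets with $v<u$ satisfy $u\le s<2u$. They have at most two values of $D\le d$, and $V$ ranges over powers of two up to $u$. In each case, summing (8) gives at most a constant times the first two terms of (7).

All scales are now resolved, so Lemma 3 applies with $K_0=1$. Testing the complements only doubles the number of tests. ∎

**Theorem 2.** *Let $2\le u\le d\le n$. There is a design with $O(n\log^2n)$ tests from which Algorithm 1 identifies every $S$ with $|S|=d$ in time $\mathrm{poly}(n)$.*

*Proof.* There is one size, and there are $O(\log n)$ scales. Use Lemma 4 for those with $\sigma^2<c_0/2$. Each of the others costs $O(n\log n)$ pools by Lemma 6(c) or Lemma 7. Apply Lemma 3. ∎

### B. Approximate identification for every $n$

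**Theorem 3.** *Let $u\ge2$ and $2u\le d\le n$. There is a design with $O(d\sqrt u\log(en/d))$ tests for which Algorithm 1 misclassifies at most $3d/\sqrt u$ items whenever $2u\le|S|\le d$.*

*Proof.* Here $v=u$, so $V>u/2$. In each class, resolve only the scales $K\ge D/\sqrt V$, that is, those with $\sigma^2\ge\sqrt V$. By Lemma 6(b) or Lemma 7, this costs $O(D\sqrt V\log(en/D))$ pools. Summing over $D$ gives the number of tests.

The smallest resolved scale is less than $2D/\sqrt V\le3d/\sqrt u$. Apply Lemma 3. ∎

## V. Lower bounds

The first bound is an entropy argument. When $|S|$ is unknown, a given test is informative for only about a $1/\sqrt u$ fraction of the possible sizes.

**Theorem 4.** *Let $2\le u\le d/2$ and $d\le n$. A design that recovers every $S$ with $d/2\le|S|\le d$ up to $d/100$ misclassified items has $\Omega(d\sqrt u\log(en/d))$ tests.*

*Proof.* Put $r=d/n$. Choose $\pi$ uniformly in $[0.6r,0.8r]$, and then make each item defective independently with probability $\pi$. Let $\mathbf y$ be the vector of the $t$ outcomes, and let $h$ be the binary entropy function.

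We may assume that the decoder always returns at most $2d$ items. The size of $S$ lies in $[d/2,d]$ except with probability $e^{-\Omega(d)}$, and $\mathbb E|S|^2=O(d^2)$. By the Cauchy–Schwarz inequality, the expected number of misclassified items is at most $d/50$. Subadditivity and concavity of entropy give $H(\mathbf x\mid\mathbf y,\pi)\le nh(0.02r)$.

On the other hand, $H(\mathbf x\mid\pi)\ge nh(0.2r)$. Since $h'\ge\log(4/r)$ on $(0,0.2r]$,
$$\sum_{i=1}^tH(y_i\mid\pi)\ge I(\mathbf x;\mathbf y\mid\pi)\ge0.18\,d\log\frac{4n}d.\tag{9}$$

Consider a test on $m$ items, and put $\lambda=m\pi$. By the Chernoff bound, its less likely outcome has conditional probability at most $\exp(-(\lambda-u)^2/(2\max\{\lambda,u\}))$. Since $h(q)\le2\sqrt q$, its entropy for this value of $\pi$ is at most
$$f(\lambda)=2\exp\Big(-\frac{(\lambda-u)^2}{4\max\{\lambda,u\}}\Big),\qquad\text{where}\quad\int_0^\infty f=O(\sqrt u).$$

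The variable $\lambda$ is uniform on $[3g,4g]$, where $g=0.2mr$. If $g\le u/8$, then $f(\lambda)\le2e^{-u/16}$. Otherwise the density of $\lambda$ is at most $8/u$. In both cases $H(y_i\mid\pi)=O(1/\sqrt u)$, and (9) gives the result. ∎

The second bound adapts the covering argument for disjunct matrices; compare [2], [3].

**Theorem 5.** *If $2\le u\le d/2$ and $d\le n$, then $t(n,d,u)=\Omega(\min\{n,d^2/u\})$. If $2\le u\le d\le n/2$, then $t^=(n,d,u)=\Omega(\min\{n,\ d+(d/u)^2\})$.*

*Proof.* Both quantities are $\Omega(d)$, by Theorem 4 and by $\binom nd\ge2^d$ respectively. We may therefore assume that $n\ge4d$ and that the design has $t\le n/4$ tests.

While some test has exactly $u$ or $u+1$ remaining items, delete two of them from the population. Each test is handled at most once. The remaining set $Y$ has at least $2d$ items, and each test contains either fewer than $u$ or at least $u+2$ of them. We consider only defective sets inside $Y$, so we discard the tests of the first kind, which are always negative.

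Let $k=\lfloor d/2\rfloor$. Choose distinct items $j,j'\in Y$ and a $k$-subset $Z$ of $Y\setminus\{j,j'\}$ uniformly at random. For every test $T$, conditioning on the set $Z\cup\{j\}$ shows that
$$\Pr[j\in T,\ |Z\cap T|<u]\le\frac u{k+1}.\tag{10}$$

For the first bound, fix a choice in which at most $tu/(k+1)$ tests have the property in (10). Start with $S=Z$. While some test containing $j$ has exactly $u-1$ items of $S$, add to $S$ another item of that test from $Y\setminus\{j\}$.

Only the tests counted in (10) can be used, and each is used at most once. At the end, $S$ and $S\cup\{j\}$ have the same outcomes, and $|S|\ge u$. Hence $k+tu/(k+1)+1>d$, which gives $t=\Omega(d^2/u)$.

For the second bound, fix a choice in which at most $2tu/(k+1)$ tests contain $j$ or $j'$ and have fewer than $u$ items of $Z$. Make each of them positive by adding to $Z$ at most $u$ items of $Y\setminus\{j,j'\}$.

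If the resulting set had at most $d-1$ items, we could extend it inside $Y\setminus\{j,j'\}$ to a set $S$ of size $d-1$. Then $S\cup\{j\}$ and $S\cup\{j'\}$ would have the same outcomes. Hence $k+2tu^2/(k+1)>d-1$, which gives $t=\Omega((d/u)^2)$. ∎

**Corollary 1.** *Let $2\le u\le d/2$ and $d\le n$.*

*(a) If $u\ge\log^8n$ and $n\le du^{1/4}$, then $t(n,d,u)=\Theta(d\sqrt u\log(en/d))$.*

*(b) If $n=O(d)$, then $t(n,d,u)$ is $\Omega(n\sqrt u)$ and $O(n\sqrt u+n\log^2n)$. In particular, it is $\Theta(n\sqrt u)$ for $u\ge\log^4n$.*

*(c) If $du\le n\le d^2/u$, then $t(n,d,u)$ is $\Omega(n)$ and $O(n\log^2n)$.*

*(d) If $2d\le n=O(d+(d/u)^2)$, then $t^=(n,d,u)$ is $\Omega(n)$ and $O(n\log^2n)$.*

*Proof.* The lower bounds follow from Theorems 4 and 5.

For (a), put $L=n/d\le u^{1/4}$. The ratio of the second term of (7) to the first is
$$L^{2/3}u^{-1/6}\Big(1+\frac{\log u}{\log(eL)}\Big).$$
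If $L\ge u^{1/8}$, the bracket is $O(1)$ and the factor before it is at most $1$. If $L<u^{1/8}$, the ratio is $O(u^{-1/12}\log u)$. The third term of (7) is at most $du^{1/4}\log^2n\le d\sqrt u$. So the first term dominates.

Parts (b) and (c) follow by substitution in (7), and part (d) follows from Theorem 2. ∎

## VI. Conclusion

Nested pools, with steps matched to the remaining error, give zero-error threshold designs that can be decoded in polynomial time. They meet the entropy bound $\Omega(d\sqrt u\log(en/d))$ when $\log^8n\le u\le d/2$ and $n\le du^{1/4}$.

Several questions remain. We have no lower bound matching the term $n^{2/3}(du)^{1/3}$, and we do not determine $t(n,d,u)$ for growing thresholds when $n\ge d^2$. Our designs are not explicit, and we have not treated a positive gap or erroneous outcomes.
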